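# Simplifying Quadratic Erasure by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior work shows that the cheapest way to give every class in a dataset the same mean and covariance is to apply the affine maps associated with a Gaussian Wasserstein barycenter. The proof of this result, the Quadratic LEACE theorem, imports Gelbrich's inequality and the characterization of Gaussian barycenters. In this work, we give a proof of about a page that uses neither. The optimal covariance appears as the Lagrange multiplier in the minimization of a rational function. One completed square then gives the optimality and uniqueness of both the target moments and the maps. The characterization of Gaussian barycenters follows as a special case.

## 1 Introduction

Concept erasure aims to hide a label from a family of predictors while changing the data as little as possible. For linear predictors this amounts to equalizing the class means (Belrose et al., 2023). **Quadratic erasure** asks that the class covariances be equalized too.

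Recent work by Quirke and Belrose (2025) solves the quadratic problem for edits that may depend on the label. Their main result, Quadratic LEACE (Theorem 2.6 of that paper), says that the best common moments and the best maps are the ones we would obtain if every class were Gaussian. Affine barycenter maps were applied to non-Gaussian data earlier by Yang and Tabak (2019) and Xu and Strohmer (2022).

The original proof is a reduction to two cited results. One is the lower bound of Gelbrich (1990), with its equality case (Cuesta-Albertos et al., 1996). The other, which holds most of the difficulty, says that a barycenter of Gaussians is Gaussian, and that its covariance is the unique positive definite solution of a nonlinear matrix equation (Knott and Smith, 1994; Rüschendorf and Uckelmann, 2002; Agueh and Carlier, 2011). The most elementary treatments of this equation that we know study the cost as a function of the target covariance (Bhatia et al., 2019; Sra, 2026). This requires the derivative and the concavity of the trace of a matrix square root, together with either Brouwer's theorem or an argument excluding singular minimizers.

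In this work, we take the *inverse maps* as the unknowns. We require them to average to the identity, and we minimize a function that involves only matrix inversion. The first-order condition says that all classes are sent to the same covariance. The constraint then makes the remainder terms in a completed square cancel, which proves the rest of the theorem. The prerequisites are basic facts about positive definite matrices, the extreme value theorem, and the definition of the Wasserstein distance.

## 2 Matching Moments via Lagrange Multipliers

Let $\nu_1,\dots,\nu_k$ be probability distributions on $\mathbb R^d$ with means $m_i$ and covariances $\Sigma_i\succ0$, where $\succ 0$ means symmetric positive definite. They need not have densities. Let the weights $\lambda_i\ge0$ sum to one. This normalization is implicit in the original statement, and rescaling the weights changes no minimizer. We write $\bar m=\sum_i\lambda_im_i$ and $\|v\|_B^2=v^\top Bv$.

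For distributions with finite second moments, $\mathcal W_2^2(\nu,\mu)$ is the infimum of $\mathbb E\|X-Y\|^2$ over all couplings $X\sim\nu$, $Y\sim\mu$. It is positive when $\nu\ne\mu$, because $|\int f\,d\nu-\int f\,d\mu|\le\mathcal W_2(\nu,\mu)$ for every bounded 1-Lipschitz $f$.

A **target** is a pair $(m,\Sigma)$ with $m\in\mathbb R^d$ and $\Sigma\succ0$. Let $\mathcal P(m,\Sigma)$ be the set of distributions with this mean and covariance. Quadratic LEACE chooses the target that minimizes

$$
J(m,\Sigma)=\sum_{i=1}^k\lambda_i\min_{\mu_i\in\mathcal P(m,\Sigma)}\mathcal W_2^2(\nu_i,\mu_i).\tag{1}
$$

For $P,Q\succ0$, the equation $APA=Q$ is equivalent to $(P^{1/2}AP^{1/2})^2=P^{1/2}QP^{1/2}$. It therefore has exactly one solution $A\succ0$, namely

$$
A=P^{-1/2}\big(P^{1/2}QP^{1/2}\big)^{1/2}P^{-1/2}.\tag{2}
$$

**Definition 2.1 (Recoloring Maps).** Given a target $(m,\Sigma)$, let $A_i\succ0$ solve $A_i\Sigma_iA_i=\Sigma$, and put $B_i=A_i^{-1}$. The **recoloring map** of class $i$ is

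$$
T_i(x)=m+A_i(x-m_i).
$$

We write $\rho_i$ for the law of $T_i(X)$ when $X\sim\nu_i$. By construction, $\rho_i\in\mathcal P(m,\Sigma)$.

### 2.1 Existence of a Balanced Covariance

Call $\Sigma\succ0$ **balanced** if $\sum_i\lambda_iB_i=I$. The matrix $B_i$ is the unique positive definite solution of $B_i\Sigma B_i=\Sigma_i$. By (2), being balanced is therefore the same as solving the barycenter equation

$$
\Sigma=\sum_{i=1}^k\lambda_i\big(\Sigma^{1/2}\Sigma_i\Sigma^{1/2}\big)^{1/2}.\tag{3}
$$

**Lemma 2.2 (Balanced Covariance).** *A balanced covariance exists.*

*Proof.* Classes of weight zero do not affect balance, so we may assume that every $\lambda_i>0$. We treat the $B_i$ as free variables and minimize

$$
F(B_1,\dots,B_k)=\sum_i\lambda_i\operatorname{tr}\big(\Sigma_iB_i^{-1}\big)
\quad\text{subject to}\quad B_i\succ0,\quad\sum_i\lambda_iB_i=I.\tag{4}
$$

Let $c=F(I,\dots,I)$, and choose $\varepsilon>0$ with $\lambda_i\Sigma_i\succeq\varepsilon I$ for all $i$. A feasible point with $F\le c$ has $\varepsilon\operatorname{tr}B_i^{-1}\le c$, and hence

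$$
(\varepsilon/c)\,I\preceq B_i\preceq\lambda_i^{-1}I .
$$

These points form a nonempty compact set, so a minimizer exists.

At a minimizer, take $i\ne j$ and a symmetric matrix $H$. Adding $tH/\lambda_i$ to $B_i$ and subtracting $tH/\lambda_j$ from $B_j$ preserves feasibility for small $|t|$. The derivative of $F$ at $t=0$ must vanish. Since $(B+tH)^{-1}=B^{-1}-tB^{-1}HB^{-1}+O(t^2)$, this reads

$$
\operatorname{tr}\Big[\big(B_j^{-1}\Sigma_jB_j^{-1}-B_i^{-1}\Sigma_iB_i^{-1}\big)H\Big]=0 .
$$

As $H$ is arbitrary, the matrices $B_i^{-1}\Sigma_iB_i^{-1}$ all equal a single matrix $\Sigma\succ0$. Thus $B_i\Sigma B_i=\Sigma_i$ for every $i$, and the constraint in (4) says that $\Sigma$ is balanced. ∎

### 2.2 Quadratic LEACE

**Lemma 2.3 (Completing the Square).** *Fix a target $(m,\Sigma)$ and set*

$$
q_i(y)=\|y-m_i\|^2-\|y-m\|_{B_i}^2 .
$$

*If $\mu$ has a finite second moment, then every coupling $X\sim\nu_i$, $Y\sim\mu$ satisfies*

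$$
\mathbb E\|X-Y\|^2=c_i+\mathbb E\|Y-T_i(X)\|_{B_i}^2+\int q_i\,d(\mu-\rho_i),\tag{5}
$$

*where $c_i=\mathbb E\|X-T_i(X)\|^2$. Consequently, if $\beta_i>0$ is the least eigenvalue of $B_i$,*

$$
\mathcal W_2^2(\nu_i,\mu)\ge c_i+\beta_i\mathcal W_2^2(\rho_i,\mu)+\int q_i\,d(\mu-\rho_i).\tag{6}
$$

*Proof.* Put $u=x-m_i$. Since $B_iA_i=I$,

$$
\begin{aligned}
\|x-y\|^2&=\|y-m_i\|^2-2u^\top(y-m_i)+\|u\|^2,\\
\|y-T_i(x)\|_{B_i}^2&=\|y-m\|_{B_i}^2-2u^\top(y-m)+\|u\|_{A_i}^2 .
\end{aligned}
$$

Subtracting, we see that $\|x-y\|^2-\|y-T_i(x)\|_{B_i}^2-q_i(y)$ does not depend on $y$. Set $x=X$, equate the values at $y=Y$ and $y=T_i(X)$, and take expectations. This gives (5).

The pair $(T_i(X),Y)$ couples $\rho_i$ and $\mu$, so the middle term on the right of (5) is at least $\beta_i\mathcal W_2^2(\rho_i,\mu)$. Taking the infimum over couplings gives (6). ∎

**Theorem 2.4 (Quadratic LEACE).**

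**(a)** *For every target $(m,\Sigma)$ and every $i$, the inner minimum in (1) is attained at $\rho_i$ and nowhere else. The optimal transport map from $\nu_i$ to $\rho_i$ is unique $\nu_i$-almost everywhere, and equals*

$$
T_i(x)=\Sigma_i^{-1/2}\big(\Sigma_i^{1/2}\Sigma\,\Sigma_i^{1/2}\big)^{1/2}\Sigma_i^{-1/2}(x-m_i)+m .
$$

*This is also the optimal map from $\mathcal N(m_i,\Sigma_i)$ to $\mathcal N(m,\Sigma)$.*

**(b)** *Equation (3) has exactly one solution $\bar\Sigma\succ0$, and $(\bar m,\bar\Sigma)$ is the unique minimizer of $J$.*

**(c)** *$\mathcal N(\bar m,\bar\Sigma)$ is the barycenter of the Gaussians $\mathcal N(m_i,\Sigma_i)$. That is, it is the unique minimizer of $\sum_i\lambda_i\mathcal W_2^2(\mathcal N(m_i,\Sigma_i),\mu)$ over all $\mu$ with a finite second moment.*

*Proof.* Each $q_i$ is a polynomial of degree at most two, so its integral against a distribution depends only on that distribution's mean and covariance.

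**(a)** For $\mu\in\mathcal P(m,\Sigma)$, the integral in (5) and (6) vanishes. Hence $\mathcal W_2^2(\nu_i,\mu)\ge c_i$, strictly unless $\mu=\rho_i$. The map $T_i$ transports $\nu_i$ to $\rho_i$ at cost exactly $c_i$. By (5), any coupling of $\nu_i$ and $\rho_i$ with this cost has $Y=T_i(X)$ almost surely. The formula for $T_i$ comes from (2). For the last claim, replace $\nu_i$ by $\mathcal N(m_i,\Sigma_i)$. This leaves $T_i$ unchanged and makes $\rho_i=\mathcal N(m,\Sigma)$.

**(b)** Let $\bar\Sigma$ be any balanced covariance, which exists by Lemma 2.2. Apply Lemma 2.3 with the target $(\bar m,\bar\Sigma)$. Because $\sum_i\lambda_iB_i=I$, the function

$$
\sum_i\lambda_iq_i(y)=\sum_i\lambda_i\|y-m_i\|^2-\|y-\bar m\|^2=\sum_i\lambda_i\|m_i\|^2-\|\bar m\|^2
$$

is constant. Let $\mu_1,\dots,\mu_k$ be any distributions with a common mean and a common covariance, possibly singular. The $\rho_i$ also have a common mean and covariance, so

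$$
\sum_i\lambda_i\int q_i\,d(\mu_i-\rho_i)=\int\Big(\sum_i\lambda_iq_i\Big)\,d(\mu_1-\rho_1)=0.\tag{7}
$$

The proof of (a) gives $\sum_i\lambda_ic_i=J(\bar m,\bar\Sigma)$. The weighted sum of the inequalities (6) is therefore

$$
\sum_i\lambda_i\mathcal W_2^2(\nu_i,\mu_i)\ \ge\ J(\bar m,\bar\Sigma)+\sum_i\lambda_i\beta_i\,\mathcal W_2^2(\rho_i,\mu_i).\tag{8}
$$

Now let the $\mu_i$ be the inner minimizers for a target $(m,\Sigma)\ne(\bar m,\bar\Sigma)$. Then $\mu_i\ne\rho_i$ for every $i$, so (8) gives $J(m,\Sigma)>J(\bar m,\bar\Sigma)$. Thus $(\bar m,\bar\Sigma)$ is the unique minimizer of $J$. Since this holds for every balanced $\bar\Sigma$, there is only one balanced covariance.

**(c)** In (8), take $\nu_i=\mathcal N(m_i,\Sigma_i)$ and $\mu_1=\dots=\mu_k=\mu$. Every $\rho_i$ is then $\mathcal N(\bar m,\bar\Sigma)$. The left side equals $J(\bar m,\bar\Sigma)$ at $\mu=\mathcal N(\bar m,\bar\Sigma)$ by (a), and it is strictly larger at any other $\mu$ by (8). ∎

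Parts (b) and (c), with part (a) at the target $(\bar m,\bar\Sigma)$, give the full theorem of Quirke and Belrose, including the description of the barycenter that it refers to.

### 2.3 The Cost of Other Erasers

The same computation measures exactly how much any other quadratic eraser overspends.

**Corollary 2.5 (Pythagorean Identity).** *Let $Z$ be a label with $\mathbb P(Z=i)=\lambda_i>0$, and let $X$ have law $\nu_i$ given $Z=i$. Let $X'$ be any square-integrable random vector on the same probability space whose conditional mean and covariance given $Z=i$ do not depend on $i$. With $T_i$ and $B_i$ taken at the target $(\bar m,\bar\Sigma)$,*

$$
\mathbb E\|X'-X\|^2=\mathbb E\|T_Z(X)-X\|^2+\mathbb E\|X'-T_Z(X)\|_{B_Z}^2 .
$$

*Proof.* Apply (5) conditionally on $Z=i$ with $Y=X'$, average over $i$, and use (7). ∎

## 3 Comparisons

A complete proof along the original route consists of a proof of Gelbrich's bound, a proof of the Gaussian barycenter theorem, and the reduction that joins them. Section 2 replaces all three. Below we list what earlier arguments need for the barycenter theorem alone. Most of these papers have broader aims than ours.

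**Optimal Transport.** Agueh and Carlier (2011) use convex duality for measures and Brouwer's fixed-point theorem. Álvarez-Esteban et al. (2016) use a multimarginal problem, tightness, and the theory of optimal maps. Our only compactness argument is finite-dimensional, and we never need to assume that an optimal coupling exists.

**Matrix Analysis.** Bhatia et al. (2019) minimize

$$
\operatorname{tr}\Sigma-2\sum_i\lambda_i\operatorname{tr}\big(\Sigma_i^{1/2}\Sigma\,\Sigma_i^{1/2}\big)^{1/2}.\tag{9}
$$

They derive strict convexity from the operator concavity of the square root, differentiate the square root to reach (3), and solve (3) by Brouwer's theorem. Our proof has none of these three steps, and it does not use (9). Square roots enter only through the elementary formula (2).

**Direct Minimization.** Brahmachari et al. (2023) and Sra (2026, Section 5) avoid Brouwer's theorem by minimizing generalizations of (9) over semidefinite matrices. They must then rule out singular minimizers and differentiate the trace of a matrix power. For uniqueness, the former quote a strong convexity theorem and the latter cites the optimal transport proofs. In (4), the objective itself blows up at singular matrices, and uniqueness comes from the same square that gives optimality.

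**Semidefinite Programming.** Afham et al. (2022) are closest to us in their use of finite-dimensional duality. They derive a trace-normalized form of (3) from a block semidefinite program, using Slater's theorem, complementary slackness and polar decompositions. Problem (4) is also a dual problem (Appendix A), but Lemma 2.2 needs only its first derivative and no duality theorem.

## 4 Conclusion

The Quadratic LEACE theorem follows from one constrained minimization and one completed square. The argument covers arbitrary class distributions with full-rank covariances, as the original statement does, and it proves uniqueness along the way. Full rank is what keeps the minimizer of (4) away from singular matrices, so we make no claim about rank-deficient classes.

## Contributions and acknowledgements

The theorem is due to Quirke and Belrose (2025), and its Gaussian ingredients to the authors cited in Section 1. Several ideas in the proof are also borrowed.

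- Lemma 2.3 is the Fenchel–Young inequality for quadratic forms, with its remainder kept. For two covariances, the corresponding variational formula goes back to Olkin and Pukelsheim (1982) and Alberti (1983). Bhatia et al. (2019, Theorem 2) prove that formula by the same differentiation of the inverse that we use in Lemma 2.2.
- Certifying a barycenter by maps that average to the identity goes back to Knott and Smith (1994), Rüschendorf and Uckelmann (2002), and Agueh and Carlier (2011).
- Problem (4) is the Agueh–Carlier dual restricted to quadratic potentials. Korotin et al. (2021) optimize that dual numerically over convex potentials.
- Inequality (8) is a moment-constrained analogue of the variance inequality of Chewi et al. (2020).

Our contribution is to use (4) as a direct existence proof, and to obtain every remaining claim from the single identity (5). We have not found this argument in earlier work.

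## Impact Statement

This paper changes the proof of an erasure method and leaves the method itself unchanged. Equal first and second moments do not imply independence from the label. The warning of Quirke and Belrose, that class-dependent edits can introduce higher-order label information, still applies.

## A Origin of the auxiliary objective

This appendix explains the choice of $F$. Section 2 does not depend on it.

Let $(B_1,\dots,B_k)$ be any feasible point of (4). For all $u,v\in\mathbb R^d$,

$$
\|u-v\|^2=u^\top(I-B_i^{-1})u+v^\top(I-B_i)v+\|v-B_i^{-1}u\|_{B_i}^2 .
$$

Take $u=X-m_i$ and $v=Y-m$, where $X\sim\nu_i$ and the law of $Y$ lies in $\mathcal P(m,\Sigma)$. Dropping the last square gives

$$
\mathbb E\|X-Y\|^2\ge\|m_i-m\|^2+\operatorname{tr}\Sigma_i-\operatorname{tr}(\Sigma_iB_i^{-1})+\operatorname{tr}\big((I-B_i)\Sigma\big).
$$

In the weighted sum over $i$, the last term cancels and the first is smallest at $m=\bar m$. Every target therefore satisfies

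$$
J(m,\Sigma)\ge\sum_i\lambda_i\big(\|m_i-\bar m\|^2+\operatorname{tr}\Sigma_i\big)-F(B_1,\dots,B_k).
$$

Minimizing $F$ selects the best of these lower bounds. That bound is attained at the target $(\bar m,\bar\Sigma)$, where the choice $Y=T_i(X)$ makes the dropped square zero.
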